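# Variable Selection via Mixed Integer Penalties: How Many Integer Variables Are Needed to Improve on the $L_1$ Penalty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties that combine $L_0$ and $L_1$ can be minimized globally by mixed integer programming (MIP), at a cost that grows quickly with the number of integer variables. The $L_1$ penalty needs no integer variables, but it needs more observations than the $L_0$ penalty. This article studies the trade-off between these two resources for $k$ nonzero coefficients out of $p$ under a Gaussian design. We allow every penalty that can be written with $r$ integer variables, bounded or not, and any number of continuous variables and convex constraints.

When $k$ is proportional to $p$, no penalty with $r=o(p)$ improves the Donoho–Tanner threshold of the $L_1$ penalty. When $k\to\infty$ and $k=o(p)$, the constant in the $L_1$ sample size $2k\log(p/k)$ can be improved if and only if $r$ is at least of order $\log_2\binom pk$. Its order can be improved if and only if $r\ge(1-o(1))\log_2\binom pk$. In between, each integer variable is worth a constant number of observations. The main lower bounds hold for all loss functions and tuning parameters simultaneously.

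**Key Words:** Mixed integer programming, phase transition, regression, regularization, sample size, variable selection.

## 1 Introduction

Linear models with many candidate predictors are commonly fitted by regularization. Given an $n\times p$ design matrix $X$ and a response $y$, one minimizes a loss plus a penalty on the coefficient vector $w$. When only $k$ coefficients are nonzero, the penalty determines both how many observations are needed to find them and how hard the fit is to compute.

The $L_1$ penalty of Tibshirani (1996) is convex, and its sample size is known precisely for Gaussian designs (Donoho and Tanner, 2009; Amelunxen et al., 2014). Without noise it needs about $2k\log(p/k)$ observations if $k/p\to0$. If $k/p\to\kappa\in(0,1)$, it needs about $p\,\psi(\kappa)$, where

$$\psi(\kappa)=\min_{\nu\ge0}\left\{\kappa(1+\nu^2)+(1-\kappa)\,\mathbb E(|g|-\nu)_+^2\right\},\qquad g\sim N(0,1).$$

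The $L_0$ penalty needs only $k+1$ observations.

Liu and Wu (2007) combined the two penalties and computed the global minimizer by MIP. Since the number of integer variables affects the speed of the solver, they reduced it from $3p$ to $p$. MIP has since become an established tool for variable selection (Bertsimas et al., 2016; Bertsimas and Van Parys, 2020; Mazumder et al., 2023). Their reduction raises a basic question. Could a better designed penalty keep the statistical advantage of $L_0$ with far fewer integer variables?

Existing lower bounds do not answer this. Celentano and Montanari (2022) bounded the error of least squares with permutation invariant convex penalties. Traonmilin et al. (2024) proved optimality of $L_1$ among convex penalties for criteria based on restricted isometry constants. Both concern penalties with no integer variables. Gamarnik and Zadik (2022) gave geometric evidence that recovery far below the $L_1$ sample size is hard. In optimization, Lubin et al. (2022) and Cevallos et al. (2018) bounded the number of integer variables needed to describe a given set. Such bounds leave open whether a different, cheaper penalty would estimate equally well.

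In this article we answer the question for all mixed integer convex penalties. With $o(\log\binom pk)$ integer variables, none improves on $L_1$, even in the leading constant. In particular, when $k$ is proportional to $p$, the count $p$ of Liu and Wu has the smallest order at which any improvement is possible. When $k=o(p)$, improving the order of the sample size takes asymptotically as many integer variables as encoding all $\binom pk$ models in binary. We know of no earlier statistical lower bound in terms of the number of integer variables.

Section 2 defines the class of penalties. Section 3 describes its geometry and gives the lower bounds. Section 4 shows that a combination of $L_0$ and $L_1$ attains both thresholds. Section 5 discusses what remains open, and the Appendix contains the lemmas and proofs.

## 2 Regularization with Integer Variables

Throughout, $X$ has independent $N(0,1)$ entries and the true vector $w^*$ has at most $k$ nonzero entries. The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and limits are taken as $p\to\infty$. We consider the two usual forms of regularization,

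$$\min_w\ l(Xw,y)+\lambda J(w),\qquad\lambda>0, \tag{1}$$

$$\min_w\ l(Xw,y)\quad\text{subject to } J(w)\le t. \tag{2}$$

The loss $l$ is arbitrary. A special case of (1) is the noiseless problem

$$\min_w\ J(w)\quad\text{subject to } Xw=Xw^*. \tag{3}$$

A solution always means a global minimizer with finite penalty.

A set $M$ is **$r$-representable** if there is a convex set $C$ such that

$$M=\{w:(w,z)\in C\text{ for some }z\in\mathbb Z^r\}. \tag{4}$$

Continuous auxiliary variables are covered, because a projection of a convex set is convex. Let $\mathcal J_r$ be the class of lower semicontinuous functions $J:\mathbb R^p\to(-\infty,\infty]$ with an $r$-representable epigraph. Their feasible regions $\{J\le t\}$ are $r$-representable too. A penalty may depend on $n$, $p$, $k$ and the distribution of $w^*$, but not on the data. No symmetry or separability is required.

We call $J\in\mathcal J_r$ **binary** if its formulation allows only $z\in\{0,1\}^r$. A minimum of at most $2^r$ lower semicontinuous convex functions is binary: place their epigraphs over distinct vertices of the cube and take the convex hull. Thus the penalty of Liu and Wu,

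$$CL_\gamma^\epsilon(w)=\sum_{j=1}^p\left\{(1-\gamma)\min(|w_j|/\epsilon,1)+\gamma|w_j|\right\},$$

belongs to $\mathcal J_p$. The best subset constraint $\|w\|_0\le k$ can be written with $\lceil r_0\rceil$ binary variables, where

$$r_0=\log_2\binom pk .$$

We say that $J$ **recovers** $w^*$ if $w^*$ is the unique solution of (3). Let $n^*(r)$ be the least $n$ for which some $J\in\mathcal J_r$ recovers each $k$-sparse vector with probability at least $1/2$. Define $n^*_{\rm bin}(r)$ in the same way for binary penalties. Best subset selection gives $n^*(\lceil r_0\rceil)\le k+1$.

Our main lower bounds exclude approximate recovery as well. Put

$$\mathrm{Err}(w)=\|w-w^*\|^2+n^{-1}\|X(w-w^*)\|^2,$$

the sum of the out-of-sample and in-sample prediction errors. We say that $J$ **fails at level $\eta$** if, for every $w$ with $J(w)<\infty$, there is a $w'$ with

$$Xw'=Xw,\qquad J(w')\le J(w),\qquad \mathrm{Err}(w')>\eta^2k. \tag{5}$$

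If $w$ solves (1) or (2), then so does $w'$. Failure therefore means that every solvable instance of (1) or (2) has an inaccurate solution, whatever the response, loss and tuning parameter. The signals below have $\|w^*\|^2$ of order $k$, so the relative error is bounded away from zero.

## 3 Limits of Mixed Integer Penalties

### 3.1 Geometry of the Feasible Regions

A convex feasible region that contains many sparse vectors also contains their averages, and these dense averages can imitate the response. Integer variables help by removing them. With $r$ binary variables the region is a union of $2^r$ convex sets, so one of these still contains a fraction $2^{-r}$ of the sparse vectors.

This counting argument breaks down for general integer variables. Place any number of vectors $v_i$ over the points $(i,i^2)\in\mathbb Z^2$ and take the convex hull. Each $v_i$ is then alone in its slice. The next theorem shows that some other integer slice must be nearly as large as the convex hull of a fraction $2^{-r}$ of the vectors. We write $\mathrm{Var}(W)=\mathbb E\|W-\mathbb EW\|^2$.

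**Theorem 1.** *Let $M\subset\mathbb R^p$ be $r$-representable, let $(v_i)_{i\in I}$ be a finite family in $M$, and let $\mu$ be a probability on $I$. Call $A\subset I$ heavy if $\mu(A)\ge2^{-r}$. Let $Y=\varphi(\xi)$, where $\xi\sim N(0,I_p)$ and $\varphi:\mathbb R^p\to\mathbb R^p$ is $\sigma$-Lipschitz.*

*Suppose that for every heavy $A$ there is a random index $\iota\in A$, defined jointly with $\xi$, such that $W=\mathbb E(v_\iota\mid\xi)$ satisfies*

$$\mathbb E\|Y-W\|^2+2\sigma\{r\,\mathrm{Var}(W)\}^{1/2}\le a. \tag{6}$$

*Then there is a compact convex set $F\subset M\cap\mathrm{conv}\{v_i\}$ with $\mathbb E\,\mathrm{dist}^2(Y,F)\le a$.*

The bound involves neither the number of constraints nor the range of the integer variables.

### 3.2 Asymptotic Lower Bounds

We begin with $k$ proportional to $p$.

**Theorem 2.** *Let $k/p\to\kappa\in(0,1)$ and $0<\delta<\psi(\kappa)$. There are $\eta>0$ and a distribution $\pi$ on $\{0\}\cup\{x:1\le|x|\le2\}$, depending only on $\kappa$ and $\delta$, with the following property. Suppose that $n\le\delta p$ and $J\in\mathcal J_r$ with $r=o(p)$. Draw the entries of $w^*$ independently from $\pi$, independently of $X$. Then, with probability tending to one, $w^*$ is $k$-sparse and $J$ fails at level $\eta$.*

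For $k=o(p)$ we can follow the dependence on $r$. Form $k$ disjoint blocks of $m=\lfloor p/k\rfloor$ predictors. For $s\in[m]^k$, let $\theta_s$ have a one at position $s_i$ of block $i$, for each $i$, and zeros elsewhere.

**Theorem 3.** *Let $k/p\to0$, $0\le\rho<1$ and*

$$0<\alpha<\frac{(1-\rho)^2}{1+\rho}.$$

*There is $\eta=\eta(\rho,\alpha)>0$ with the following property. Suppose that $n\le2\alpha k\log(p/k)$ and $J\in\mathcal J_r$ with $r\le(\rho+o(1))r_0$. Draw $w^*$ uniformly from the vectors $\theta_s$, independently of $X$. Then $J$ fails at level $\eta$ with probability tending to one.*

At $\rho=0$, Theorem 3 gives exactly the $L_1$ threshold. For every $\rho<1$, it shows that the order $k\log(p/k)$ cannot be improved.

## 4 Attaining the Thresholds through MIP

### 4.1 A Combined Penalty with Few Integer Variables

For $0\le d\le k$, consider

$$TL_d(w)=\min\{\|w-v\|_1:\|v\|_0\le d\}.$$

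This is the trimmed $L_1$ penalty (Lu and Li, 2018; Amir et al., 2021). It selects $d$ coefficients by $L_0$ and charges the others by $L_1$. As a minimum of $\binom pd$ convex functions, it can be written with $\lceil\log_2\binom pd\rceil$ binary variables. In the next theorem this number is $(\rho+o(1))r_0$.

**Theorem 4.** *Let $k\to\infty$, $k/p\to0$, $0\le\rho<1$ and $d=\lfloor\rho k\rfloor$. Suppose that $n\ge2\alpha k\log(p/k)$, where*

$$\alpha>\min\left\{1-\rho+\rho^2,\ \frac{16}{\log\{e/(1-\rho)\}}\right\}.$$

*Then the probability that $TL_d$ recovers $w^*$ tends to one, uniformly over $k$-sparse $w^*$.*

### 4.2 The Exchange between Integer Variables and Observations

The second term in Theorem 4 decreases very slowly as $\rho\to1$. For binary formulations this rate is unavoidable.

**Theorem 5.** *Let $k/p\to0$ and $0\le\rho<1$. Let $J\in\mathcal J_r$ be binary with $r\le(\rho+o(1))r_0$. If*

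$$n\le\frac{k\log(p/k)}{50\log\{e/(1-\rho)\}},$$

*then there is a $k$-sparse $w^*$ that $J$ recovers with probability tending to zero.*

Together these theorems give the main conclusion.

**Corollary 1.** *(a) If $k/p\to\kappa\in(0,1)$ and $r=o(p)$, then $n^*(r)/p\to\psi(\kappa)$.*

*(b) Let $k\to\infty$, $k/p\to0$ and $r/r_0\to\rho\in[0,1]$. Every limit point $\alpha^*$ of $n^*(r)/\{2k\log(p/k)\}$ satisfies*

$$\frac{(1-\rho)^2}{1+\rho}\le\alpha^*\le\min\left\{1-\rho+\rho^2,\ \frac{16}{\log\{e/(1-\rho)\}}\right\}, \tag{7}$$

*where the right side is zero at $\rho=1$. In particular, $\alpha^*=1$ if and only if $\rho=0$, and $\alpha^*=0$ if and only if $\rho=1$.*

*(c) In the setting of (b) with $\rho<1$, the sample size $n^*_{\rm bin}(r)$ is asymptotically within absolute constant factors of $k\log(p/k)/\log\{e/(1-\rho)\}$.*

The left side of (7) is at least $1-3\rho$, and monotonicity in $r$ gives $\alpha^*\le3/4$ for $\rho\ge1/2$. Hence, for every $\rho\in(0,1]$, the best penalty with $r$ integer variables saves asymptotically between $\frac12(\log2)\,r$ and $6(\log2)\,r$ observations relative to $L_1$.

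## 5 Discussion

The number of integer variables is a statistical resource as well as a computational cost. Neither a large number of convex constraints nor an unbounded range for the integers can make up for a shortage of them. The thresholds at which they begin to improve the constant and the order of the $L_1$ sample size are both sharp.

Some questions remain. We have not found the exact value of $\alpha^*$ for $0<\rho<1$. The logarithmic lower bound of Theorem 5 is proved only for binary variables. When $k$ is proportional to $p$, we do not know whether every positive value of $r/p$ gives a strict improvement.

The results concern Gaussian designs and penalties formulated before the data are seen. They are not bounds on running time, and they do not cover methods that build the penalty from a preliminary fit.

## Appendix

Below, $g\sim N(0,I_p)$ and $h\sim N(0,I_n)$ are independent, and $\mathbb B(b)$ is the centered Euclidean ball of radius $b$. When $k/p\to0$ we put $\Lambda=\log m$, so that $r_0\log2\sim k\log(p/k)\sim k\Lambda$. We use five known facts.

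**(F1)** A finite family of convex sets in $\mathbb R^r$ has a common integer point if every subfamily of at most $2^r$ sets has one (Doignon, 1973).

**(F2)** If $f$ is a $c$-Lipschitz function of a standard normal vector, each tail of $f-\mathbb Ef$ beyond $x>0$ has probability at most $\exp\{-x^2/(2c^2)\}$.

**(F3)** If $\xi$ is standard normal and $P(\xi\in\mathcal E)=q>0$, then $\xi$ can be coupled with a vector $\xi'\in\mathcal E$ so that $\mathbb E\|\xi-\xi'\|^2\le2\log(1/q)$ (Talagrand, 1996).

**(F4)** A standard normal vector conditioned on a convex set of positive probability has covariance at most the identity (Brascamp and Lieb, 1976). Each centered linear functional $T$ of it satisfies $(\mathbb E|T|)^2\ge c_0\mathbb ET^2$, with an absolute $c_0\in(0,1)$ (Borell, 1974).

**(F5)** For compact sets $U\subset\mathbb R^p$ and $V\subset\mathbb R^n$ and real $b$,

$$P\Big(\min_{v\in V}\max_{u\in U}v^TXu<b\Big)\le2P\Big(\min_{v\in V}\max_{u\in U}\{\|v\|g^Tu+\|u\|h^Tv\}\le b\Big).$$

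This is Gordon's inequality in the form of Thrampoulidis et al. (2015).

The first lemma uses the bisection method of Lovász and Simonovits (1993) and Gromov (2003).

**Lemma 1.** *Let $\xi\sim N(0,I_p)$, let $Z\in\mathbb R^r$ be a bounded function of $\xi$, and let $\tau>0$. There is a finite partition $\mathcal P$ of $\mathbb R^p$ such that*

$$\mathbb E(Z\mid\mathcal P)=\mathbb EZ,\qquad v(\mathcal P):=\mathbb E\|\xi-\mathbb E(\xi\mid\mathcal P)\|^2\le r+\tau.$$

**Proof:** The trivial partition works if $p\le r$, so assume $p>r$. Start from the trivial partition. We refine it repeatedly, keeping the cells convex and the conditional mean of $Z$ equal to $\mathbb EZ$.

Let $R$ be a cell, $m_R$ the conditional mean of $\xi$, and $\lambda_R$ the $(r+1)$st largest eigenvalue of its conditional covariance. By (F4), the trace of this covariance is at most $r+p\lambda_R$. On the unit sphere of the span of the leading $r+1$ eigenvectors, consider

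$$u\mapsto\mathbb E\big[(Z-\mathbb EZ)\,\mathrm{sign}\{u^T(\xi-m_R)\}\,\big|\,R\big]\in\mathbb R^r.$$

This map is odd and continuous, so it has a zero $u$ by the Borsuk–Ulam theorem. Cut $R$ according to the sign of $T=u^T(\xi-m_R)$. Both halves have positive probability, and on each of them $Z$ has mean $\mathbb EZ$.

The cut lowers the residual variance of $\xi$ on $R$ by at least $\{\mathbb E(|T|\mid R)\}^2\ge c_0\lambda_R$. Cutting every cell therefore gives a partition $\mathcal P'$ with

$$v(\mathcal P')-r\le(1-c_0/p)\{v(\mathcal P)-r\}.$$

Finitely many rounds suffice. ∎

**Proof of Theorem 1:** Choose $z_i\in\mathbb Z^r$ with $(v_i,z_i)\in C$, where $C$ is as in (4). Let $C'\subset C$ be the convex hull of these points. For $x\in\mathrm{conv}\{z_i\}$, put

$$C'_x=\{w:(w,x)\in C'\},\qquad D(x)=\mathbb E\,\mathrm{dist}^2(Y,C'_x).$$

The function $D$ is convex because $C'$ is convex. It suffices to find an integer point $z_0$ with $D(z_0)\le a$ and take $F=C'_{z_0}$.

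For a heavy $A$, let $Z=\mathbb E(z_\iota\mid\xi)$ and $x_A=\mathbb EZ\in\mathrm{conv}\{z_i:i\in A\}$. Apply Lemma 1, and let bars denote conditional expectations given $\mathcal P$. Since $(W,Z)\in C'$ and $\bar Z=x_A$, we have $\bar W\in C'_{x_A}$. Also,

$$\mathbb E\|Y-\bar Y\|^2\le\mathbb E\|\varphi(\xi)-\varphi(\bar\xi)\|^2\le\sigma^2(r+\tau).$$

Using $\mathbb E\|\bar W\|^2\le\mathbb E\|W\|^2$, we obtain

$$\mathbb E\|Y-\bar W\|^2-\mathbb E\|Y-W\|^2\le2\,\mathbb E(Y-\bar Y)^T(W-\bar W)\le2\sigma\{(r+\tau)\mathrm{Var}(W)\}^{1/2}.$$

Letting $\tau\to0$ gives $D(x_A)\le a$.

Next we construct the integer centerpoint, as in Basu and Oertel (2017). Any $2^r$ sets $B\subset I$ with $\mu(B)>1-2^{-r}$ share an index. By (F1), some $z_0\in\mathbb Z^r$ lies in $\mathrm{conv}\{z_i:i\in B\}$ for all such $B$.

Suppose that $z_0\notin\mathrm{conv}\{x_A:A\text{ heavy}\}$. Then some $u$ satisfies $u^Tx_A<u^Tz_0$ for every heavy $A$. The set $A_0=\{i:u^Tz_i\ge u^Tz_0\}$ is heavy, since otherwise its complement would be a set $B$ whose hull misses $z_0$. But $u^Tx_{A_0}\ge u^Tz_0$, a contradiction. So $z_0$ is a convex combination of the $x_A$, and $D(z_0)\le a$. ∎

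**Lemma 2.** *For compact convex $U\subset\mathbb R^p$ and $b>0$,*

$$P\{XU\not\supset\mathbb B(b)\}\le2P\Big\{\max_{u\in U}(g^Tu-\|h\|\|u\|)\le b\Big\}.$$

*If $U=F-w^*$ and $\sigma>0$, this maximum is at least $\frac\sigma2(Q-\|h\|^2)$, where*

$$Q=\|g\|^2-\frac{\mathrm{dist}^2(w^*+\sigma g,F)}{\sigma^2}=\max_{u\in U}\left(\frac{2g^Tu}{\sigma}-\frac{\|u\|^2}{\sigma^2}\right). \tag{8}$$

**Proof:** A compact convex set contains $\mathbb B(b)$ exactly when its support function is at least $b$ on the unit sphere. Apply (F5) with $V$ the unit sphere, and use $h^Tv\ge-\|h\|$. The second claim follows from $2\|h\|\|u\|\le\sigma\|h\|^2+\|u\|^2/\sigma$. ∎

**Lemma 3.** *Let $\kappa'\in(0,1)$, and let $\pi$ put mass $1-\kappa'$ at zero and spread the rest uniformly on $[-2,-1]\cup[1,2]$. For every $\tau>0$ there are $\sigma\in(0,1)$ and real random variables $(\theta,g,\theta')$ such that $\theta\sim\pi$ and $g\sim N(0,1)$ are independent, $\theta'\sim\pi$, and $u=\{\mathbb E(\theta'\mid\theta,g)-\theta\}/\sigma$ satisfies*

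$$\mathbb E(2gu-u^2)\ge\psi(\kappa')-\tau.$$

**Proof:** Let $\nu$ attain the minimum defining $\psi(\kappa')$, and put $S=(|g|-\nu)_+$. The first order condition is $\kappa'\nu=(1-\kappa')\mathbb ES$. Put $c=\log2$ and $a_\sigma=\min(1,2c\sigma S)$, and define $\nu_\sigma$ by

$$2c\sigma\kappa'\nu_\sigma=(1-\kappa')\mathbb Ea_\sigma.$$

Then $\nu_\sigma\le\nu$, and $\nu_\sigma\to\nu$ as $\sigma\to0$. For small $\sigma$, obtain $\theta'$ from $\theta$ by one of two moves, chosen by a fair coin.

- *Move 1.* Zero stays fixed. A nonzero $\theta$ moves to $\theta+2\sigma g$, folded back into its interval by reflection at the endpoints.
- *Move 2.* A nonzero $\theta$ jumps to zero with probability $2\sigma\nu_\sigma/|\theta|$. Zero jumps with probability $a_\sigma$ to a point with the sign of $g$ and with absolute value drawn from the density $1/(cx)$ on $[1,2]$.

Move 1 preserves $\pi$ because reflected Brownian motion preserves the uniform law. In Move 2, the mass leaving a nonzero point $x$ and the mass arriving there both have density $\sigma\kappa'\nu_\sigma/|x|$. Hence $\theta'\sim\pi$.

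We have $|u|\le|g|+\nu$. As $\sigma\to0$, $u$ converges almost surely to $g-\nu\,\mathrm{sign}(\theta)$ on $\{\theta\ne0\}$ and to $S\,\mathrm{sign}(g)$ on $\{\theta=0\}$. By dominated convergence and the first order condition,

$$\mathbb E(2gu-u^2)\to\kappa'(1-\nu^2)+(1-\kappa')\mathbb E(S^2+2\nu S)=\psi(\kappa').\qquad∎$$

**Proof of Theorem 2:** The function $\psi$ is concave, hence continuous on $(0,1)$. Choose $\kappa'<\kappa$ with $\psi(\kappa')=\delta+5\tau$ for some $\tau>0$. Take $\pi$ and $\sigma$ from Lemma 3, and set $\eta=\sigma\tau/20$. By the law of large numbers, $w^*$ is $k$-sparse with probability tending to one.

Put $t(\theta)=\min\{J(w):\|w-\theta\|\le\eta\sqrt p\}$. Fix $q\in(0,1)$, and choose $t_0$ with

$$P\{t(w^*)\le t_0\}\ge q,\qquad P\{t(w^*)\ge t_0\}\ge1-q.$$

We show that $J$ fails with probability at least $1-q-o(1)$. This suffices, because $\eta$ does not depend on $q$. If $t_0=\infty$, then on the event $t(w^*)=\infty$ we can take $w'=w$ in (5). So assume $t_0<\infty$, and let $M=\{J\le t_0\}$.

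*Step 1: one convex subset of $M$ is close to most signals.* Write $\pi$ as the law of $f(\xi_1)$ with $\xi_1\sim N(0,1)$. Choose a Lipschitz function $f_1$ with $|f_1|\le2$ and $\mathbb E\{f(\xi_1)-f_1(\xi_1)\}^2\le\eta^2/2$. Its Lipschitz constant $\sigma_1$ does not depend on $p$. Let $\theta=f(\xi)$ and $Y=f_1(\xi)$, coordinatewise. Then $\|\theta-Y\|\le\eta\sqrt p$ with probability tending to one.

Let $(v_i)$ be a finite $\eta\sqrt p$-net in $M\cap\mathbb B(4\sqrt p)$, and let $i(\xi)$ index a point nearest to $Y$. For large $p$, the event

$$\mathcal G=\{\|Y-v_{i(\xi)}\|\le3\eta\sqrt p\}$$

has probability at least $q/2$. Let $\mu$ be the law of $i(\xi)$ given $\mathcal G$.

For heavy $A$, the event $\mathcal G\cap\{i(\xi)\in A\}$ has probability at least $q2^{-r-1}$. By (F3) there is a $\xi'$ in this event with $\mathbb E\|\xi-\xi'\|^2=o(p)$, uniformly in $A$. With $\iota=i(\xi')$,

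$$\|Y-v_\iota\|\le\sigma_1\|\xi-\xi'\|+3\eta\sqrt p.$$

Since $\mathrm{Var}(W)\le16p$ and $r=o(p)$, Jensen's inequality shows that (6) holds, with Lipschitz constant $\sigma_1$, for $a=(9\eta^2+o(1))p$.

Let $F\subset M\cap\mathbb B(4\sqrt p)$ be the nonrandom set given by Theorem 1. By (F2), $\mathrm{dist}(Y,F)\le4\eta\sqrt p$ with probability tending to one. As $\mathrm{dist}(\theta,F)\le6\sqrt p$ always, it follows that

$$\mathbb E\{\mathrm{dist}(\theta,F)-5\eta\sqrt p\}_+=o(\sqrt p)\qquad\text{for }\theta\sim\pi^{\otimes p}. \tag{9}$$

*Step 2: a lower bound on $Q$.* Let $(w_j^*,g_j,\theta'_j)$ be independent copies of the triple in Lemma 3, so that $w^*+\sigma u=\mathbb E(\theta'\mid w^*,g)$. Apply (9) to $\theta'$. Convexity of $\mathrm{dist}(\cdot,F)$ and Markov's inequality give $\mathrm{dist}(w^*+\sigma u,F)\le6\eta\sqrt p$ with probability tending to one. On this event,

$$Q\ge\|g\|^2-\big(\|g-u\|+0.3\tau\sqrt p\big)^2.$$

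In probability, $\|g\|^2/p\to1$, and $\|g-u\|^2/p$ converges to a number at most $1-\delta-4\tau$. Thus $Q\ge(\delta+3\tau)p$ with probability tending to one.

*Step 3: failure.* Append an independent standard normal row $x_0^T$ to $X$. The corresponding $h\in\mathbb R^{n+1}$ has $\|h\|^2\le(\delta+\tau)p$ with probability tending to one. Apply Lemma 2 conditionally on $w^*$. With probability tending to one, the enlarged matrix maps $F-w^*$ onto a set containing $\mathbb B(b)$, where $b=\sigma\tau p/2$.

Suppose that this holds, that $\|x_0\|\le2\sqrt p$, and that $t(w^*)\ge t_0$. If $\mathrm{Err}(w)>\eta^2k$, take $w'=w$. Otherwise $J(w)\ge t_0$ and $\|X(w-w^*)\|\le\eta p\le b/2$. So some $w'\in F$ satisfies

$$Xw'=Xw,\qquad x_0^T(w'-w^*)=b/2.$$

Then $J(w')\le t_0\le J(w)$ and $\|w'-w^*\|\ge\sigma\tau\sqrt p/8>\eta\sqrt k$. This proves (5). ∎

The next lemma starts from the Gumbel perturbation bound of Hazan and Jaakkola (2012). We then combine independent copies to make the variance in (6) negligible.

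**Lemma 4.** *Let $A\subset[m]^k$ have $\log|A|=a_Ak\Lambda$, and let $\bar\theta_A$ be the average of $\theta_s$ over $A$. A uniform index $\iota\in A$ can be coupled with $g\sim N(0,I_p)$ so that $W_0=\mathbb E(\theta_\iota\mid g)$ satisfies*

$$\mathbb Eg^TW_0\ge(a_A-o(1))k\sqrt{2\Lambda},\qquad\mathrm{Var}(W_0)\le k/\sqrt\Lambda.$$

*Moreover, $\|\bar\theta_A\|^2\le(1-a_A+o(1))k$. The $o(1)$ terms depend only on $m$ and vanish as $m\to\infty$.*

**Proof:** Let $E_{ij}$, for $i\le k$ and $j\le m$, be independent standard exponentials. Generate $s$ sequentially. Given $s_1,\dots,s_{i-1}$, let $q_i$ be the conditional law of the next coordinate of a uniform element of $A$. Let $s_i$ minimize $E_{ij}/q_i(j)$ over $j$, and call the minimum $T_i$. Then $s_i$ has conditional law $q_i$, and $T_i$ is standard exponential. Hence $s$ is uniform on $A$ and $\prod_iq_i(s_i)=1/|A|$. Since $\mathbb E\log T_i\le0$,

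$$\mathbb E\sum_i\log(1/E_{is_i})\ge\log|A|,\qquad\mathbb EE_{is_i}\le1. \tag{10}$$

Take $K=\lceil\sqrt\Lambda\rceil$ independent copies $(E^\ell,s^\ell)$, and let $\iota$ be one of the $s^\ell$, chosen uniformly. Put

$$V_{ij}=K\min_\ell E^\ell_{ij},\qquad\Gamma_{ij}=\log(1/V_{ij}),\qquad g_{ij}=\Phi^{-1}(e^{-V_{ij}}),$$

where $\Phi$ is the normal distribution function. The $V_{ij}$ are independent standard exponentials, so the $g_{ij}$ are independent standard normals. Fill any coordinates outside the blocks with further independent normals. Because $W_0$ is a conditional expectation of $K^{-1}\sum_\ell\theta_{s^\ell}$, its variance is at most $k/K$.

For each entry we have

$$V\ge1-\Phi(g)\ge e^{-(g_++2)^2/2},\qquad e^{-V}=\Phi(g)\le e^{-g_-^2/2}.$$

These give $g_+\ge\sqrt{2\Gamma_+}-2$ and $g_-\le\sqrt{2V}$. Since $\sqrt{2x_+}\ge\sqrt{2/\Lambda}\,\min(x,\Lambda)$,

$$g\ge\sqrt{2/\Lambda}\,\{\Gamma-(\Gamma-\Lambda)_+\}-2-\sqrt{2V}.$$

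Sum this over the entries selected by $s^\ell$. We have $V_{ij}\le KE_{ij}^\ell$. Also $P(\Gamma>x)\le e^{-x}$, so $\mathbb E\sum_j(\Gamma_{ij}-\Lambda)_+\le1$. Therefore (10) yields

$$\mathbb Eg^T\theta_{s^\ell}\ge\sqrt{2/\Lambda}\,(\log|A|-k\log K-k)-2k-k\sqrt{2K}.$$

This proves the first bound.

Finally, let $x_i$ be the largest entry of $\bar\theta_A$ in block $i$. The entropy of $s_i$ is at most $\log2+(1-x_i)\Lambda$. Subadditivity of entropy gives

$$\|\bar\theta_A\|^2\le\sum_ix_i\le\{1-a_A+(\log2)/\Lambda\}k.\qquad∎$$

**Proof of Theorem 3:** Define $\tau>0$ by $(1-\rho)^2/(1+\rho)=\alpha+5\tau$. Choose $0<\eta\le\tau$ so small that

$$c_1=1-\rho-2\eta>0,\qquad c_2=(\sqrt{1+\rho}+\eta)^2$$

satisfy $c_1^2/c_2\ge\alpha+4\tau$. Note that $\eta<1/5$.

Let $v_s$ minimize $J$ over the ball of radius $\eta\sqrt k$ around $\theta_s$, and put $t(s)=J(v_s)$. Let $I_0$ consist of $\lceil m^k/\Lambda\rceil$ indices with the smallest values of $t$. With probability tending to one, $w^*=\theta_{s^*}$ with $s^*\notin I_0$. Fix such an $s^*$; all bounds below are uniform in it. If $t(s^*)=\infty$, failure is immediate. Otherwise put

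$$M=\{J\le t(s^*)\},\qquad I=\{s\in I_0:\theta_s^Tw^*\le k/2\}.$$

At most $2^km^{k/2}$ indices agree with $s^*$ in more than $k/2$ places. Hence $|I|\ge m^k/(2\Lambda)$ for large $m$. Let $\mu$ be uniform on $I$. Every heavy $A$ then has $a_A\ge1-\rho-o(1)$.

Use the coupling of Lemma 4, and write $W=\mathbb E(v_\iota\mid g)=W_0+\Delta$. We have $\|\Delta\|\le\eta\sqrt k$ and

$$\mathbb Eg^T\Delta\ge-\mathbb E\max_sg^T(\theta_s-v_s)\ge-\eta k\sqrt{2\Lambda}.$$

Since $W_0^Tw^*\ge0$, we also have $\mathbb E\|W_0-w^*\|^2\le k+\|\bar\theta_A\|^2+\mathrm{Var}(W_0)$. Finally, $r\le2k\Lambda$ for large $p$. Lemma 4 now gives

$$\mathbb Eg^TW-\{r\,\mathrm{Var}(W)\}^{1/2}\ge(c_1-o(1))k\sqrt{2\Lambda},\qquad\mathbb E\|W-w^*\|^2\le(c_2+o(1))k.$$

Apply Theorem 1 with $\xi=g$, $Y=w^*+\sigma g$ and $\sigma=c_2/(c_1\sqrt{2\Lambda})$. Here

$$\mathbb E\|Y-W\|^2=\sigma^2p-2\sigma\mathbb Eg^TW+\mathbb E\|W-w^*\|^2.$$

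We obtain a compact convex set $F\subset M\cap\mathrm{conv}\{v_s:s\in I\}$ for which the quantity (8) satisfies

$$\mathbb EQ\ge(c_1^2/c_2-o(1))\,2k\Lambda.$$

By the last expression in (8), $Q$ is $O(\sqrt{k\Lambda})$-Lipschitz in $g$. So, with probability tending to one,

$$Q\ge(\alpha+3\tau)2k\Lambda,\qquad\|h\|^2\le(\alpha+\tau)2k\Lambda.$$

Because $c_2>c_1$, Lemma 2 shows that $X(F-w^*)\supset\mathbb B(\tau k\sqrt{2\Lambda})$ with probability tending to one.

On this event, let $\mathrm{Err}(w)\le\eta^2k$. Then $J(w)\ge t(s^*)$ and $\|X(w-w^*)\|\le\eta\sqrt{nk}\le\tau k\sqrt{2\Lambda}$. Hence some $w'\in F$ has $Xw'=Xw$ and $J(w')\le J(w)$. By the definition of $I$, we have $w'^Tw^*\le(1/2+\eta)k$. Therefore

$$\|w'-w^*\|\ge(1/2-\eta)\sqrt k>\eta\sqrt k.$$

For all other $w$, take $w'=w$. This proves (5). ∎

**Proof of Theorem 4:** Let $S$ be a set of $k$ indices containing the support of $w^*$. Suppose that $w=w^*+u$ has $TL_d(w)\le TL_d(w^*)$ and $u\ne0$. We must exclude $Xu=0$.

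Let $D$ index the $d$ largest absolute entries of $w$, and put $j=|D\setminus S|$. Then $|S\setminus D|=k-d+j$. Let $R$ consist of the $k-d$ indices in $S\setminus D$ with the smallest $|u_i|$. We have

$$\|w_R\|_1+\|u_{(S\cup D)^c}\|_1\le TL_d(w)\le TL_d(w^*)\le\|w_R^*\|_1,$$

and consequently

$$\|u_{(S\cup D)^c}\|_1\le\|u_R\|_1\le\frac{k-d}{\sqrt{k-d+j}}\,\|u_S\|. \tag{11}$$

*Case 1: $\alpha>1-\rho+\rho^2$.* The function $j+(k-d)^2/(k-d+j)$ increases in $j$, and $j\le d$. So (11) and the Cauchy–Schwarz inequality give

$$\|u_{S^c}\|_1\le\{d+(k-d)^2/k\}^{1/2}\|u\|.$$

Let $U$ be the set of unit vectors satisfying this inequality. For $u\in U$,

$$|g^Tu|\le\sqrt{2\Lambda}\,\|u_{S^c}\|_1+\|g_S\|+\Big\{\sum_i(|g_i|-\sqrt{2\Lambda})_+^2\Big\}^{1/2}.$$

The last sum has mean at most $pe^{-\Lambda}\le2k$. Hence

$$\max_{u\in U}|g^Tu|\le(1+o_P(1))\{2(1-\rho+\rho^2)k\Lambda\}^{1/2}.$$

Applying (F5) to $X^T$ gives

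$$P\Big(\min_{u\in U}\|Xu\|<1\Big)\le2P\Big(\|h\|-\max_{u\in U}|g^Tu|\le1\Big)\to0.$$

*Case 2: $1\ge\alpha>16/\log(e/\zeta)$, where $\zeta=1-\rho$.* Extra rows preserve recovery, so take $n=\lceil2\alpha k\log(p/k)\rceil$. Let $s_-$ and $s_+$ be the extreme singular values over all submatrices with $3k$ columns. There are $e^{(3+o(1))k\Lambda}$ such submatrices, each with expected norm at most $\sqrt n+\sqrt{3k}$. By (F2), $s_+\le4\sqrt{k\Lambda}$ with probability tending to one.

Put $\beta=e^{-3/\alpha}$. For a fixed unit vector $x$, the chi-square lower tail gives

$$P(\|Xx\|\le\beta\sqrt n)\le(\sqrt e\,\beta)^n\le e^{-5k\Lambda}.$$

On each coordinate subspace of dimension $3k$, take a net of the unit sphere with mesh $\beta\sqrt\alpha/8$. Together these nets have $e^{(3+o(1))k\Lambda}$ points. Thus, with probability tending to one,

$$s_-\ge\beta\sqrt n-\frac{\beta\sqrt\alpha}8s_+\ge\frac\beta2\sqrt{\alpha k\Lambda},\qquad\frac{s_-}{s_+}\ge\frac{\beta\sqrt\alpha}8\ge e^{-6/\alpha}.$$

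Following Candès et al. (2006), sort the entries of $u$ outside $S\cup D$ by decreasing absolute value and divide them into groups of $k$. Let $u^0$ be the part of $u$ on $S\cup D$ and the first group, and let $u^1,u^2,\dots$ be its parts on the other groups. By (11), for large $k$,

$$\sum_{i\ge1}\|u^i\|\le k^{-1/2}\|u_{(S\cup D)^c}\|_1\le\sqrt{2\zeta}\,\|u\|.$$

It follows that $\|Xu\|\ge(s_--2s_+\sqrt{2\zeta})\|u\|$. This is positive, since the assumption on $\alpha$ implies $8\zeta<e^{-12/\alpha}$. ∎

**Proof of Theorem 5:** Extra rows preserve recovery, so take $n$ as large as allowed. Then $n\to\infty$. Let $w^*$ maximize $J$ among the zero-one vectors with $k$ ones. We may assume $J(w^*)<\infty$.

Form the $k$ blocks from the other $p-k$ predictors, now with $m=\lfloor p/k\rfloor-1$. The response $y=Xw^*$ is independent of their columns. Put $\zeta=1-\rho$ and $b=\zeta k\sqrt\Lambda$.

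The set $M=\{J\le J(w^*)\}$ contains every $\theta_s$ and is a union of at most $2^r$ convex sets. Partition $[m]^k$ into at most $2^r$ classes $A$ with $F_A=\mathrm{conv}\{\theta_s:s\in A\}\subset M$. Keep only the classes of size at least $m^k2^{-r-1}$. Their union $B$ has at least $m^k/2$ elements. Since $w^*\notin F_A$, it suffices to show that $y\in XF_A$ for some retained class.

*Step 1: every $XF_A$ contains a ball.* Put $\omega=\Lambda^{-1/8}$ and $U=(F_A-\bar\theta_A)\cap\mathbb B(\omega\sqrt k)$. In Lemma 4, Chebyshev's inequality gives $P(W_0-\bar\theta_A\notin U)\le\Lambda^{-1/4}$. Moreover,

$$\mathbb E\{g^T(W_0-\bar\theta_A)\}^2\le4\,\mathbb E\max_s(g^T\theta_s)^2=O(k^2\Lambda).$$

Since $0\in U$ and $a_A\ge\zeta-o(1)$, the Cauchy–Schwarz inequality yields

$$\mathbb E\max_{u\in U}g^Tu\ge(\sqrt2-o(1))b.$$

By (F2), the events $\{\max_Ug^Tu\le1.2b\}$ and $\{\omega\sqrt k\|h\|\ge0.2b\}$ each have probability at most $\exp(-c\zeta^2k\Lambda/\omega^2)$ for large $p$, with an absolute $c>0$. This is $o(2^{-r})$. By Lemma 2, with probability tending to one, $XF_A\supset X\bar\theta_A+\mathbb B(b)$ for all retained $A$.

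For $s\in A$, put $c_s=(\theta_s+\bar\theta_A)/2$. By convexity, $XF_A$ then contains $Xc_s+\mathbb B(b/2)$.

*Step 2: one of these balls contains $y$.* We use a second moment calculation of the kind in Reeves et al. (2019). Condition on $y$, and assume $\|y\|^2\le2nk$, an event of probability tending to one. Note that $k/4\le\|c_s\|^2\le k$. Put

$$\beta=\zeta/4,\qquad v_s=\|c_s\|^2+\beta^2k,\qquad G=8+\log(2/\beta^2).$$

Since $G\le12\log(e/\zeta)$, we have $4nG\le k\Lambda$ for large $p$. With $\phi_v$ the $N(0,vI_n)$ density, define

$$Z=\frac1{|B|}\sum_{s\in B}\frac{\phi_{\beta^2k}(y-Xc_s)}{\phi_{v_s}(y)},\qquad\text{so that }\mathbb EZ=1.$$

For a pair $s,s'$, let

$$\varrho=\frac{c_s^Tc_{s'}}{\sqrt{v_sv_{s'}}}\in\Big[0,\frac1{1+\beta^2}\Big],\qquad a=\frac{\|y\|}{\sqrt{v_s}},\qquad a'=\frac{\|y\|}{\sqrt{v_{s'}}}.$$

By the formula for the bivariate normal density, the expected product of the two corresponding ratios in $Z$ is

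$$(1-\varrho^2)^{-n/2}\exp\left\{\frac{2\varrho aa'-\varrho^2(a^2+a'^2)}{2(1-\varrho^2)}\right\}.$$

The term in braces is at most $\varrho aa'\le8n\varrho$. Convexity gives $-\frac12\log(1-\varrho^2)\le\varrho\log(2/\beta^2)$ on the stated interval. The expected product is therefore at most $e^{nG\varrho}\le m^{c_s^Tc_{s'}}$.

Let $s$ be uniform on $B$. Then $c_s=\mathbb E(\theta_{\tilde s}\mid s)$, where $\tilde s$ equals $s$ with probability $1/2$ and is otherwise uniform in the class of $s$. This $\tilde s$ is also uniform on $B$. With $\tilde s'$ an independent copy, Jensen's inequality and $|B|\ge m^k/2$ give

$$\mathbb EZ^2\le\mathbb E\,m^{\theta_{\tilde s}^T\theta_{\tilde s'}}\le4\Big(1+\frac{m-1}m\Big)^k\le2^{k+2}.$$

By the Paley–Zygmund inequality, $P(Z\ge1/2)\ge2^{-k-4}$. On this event some ratio in $Z$ is at least $1/2$. Taking its logarithm gives

$$\|y-Xc_s\|^2\le\beta^2k(nG+2)\le\beta^2k^2\Lambda=(b/4)^2.$$

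The function $f=\min_{s\in B}\|y-Xc_s\|$ is $\sqrt k$-Lipschitz in the block columns. As $P(f\le b/4)\ge2^{-k-4}$, (F2) implies $\mathbb Ef\le b/4+O(k)$. Since $b/k\to\infty$, another use of (F2) gives $P(f\le b/2)\to1$. Together with Step 1, this proves the theorem. ∎

**Proof of Corollary 1:** Failure at any level excludes recovery, so Theorems 2, 3 and 5 give the lower bounds. The upper bound in (a) is the known threshold of the $L_1$ penalty. For the upper bounds in (b) and (c), apply Theorem 4 with any $\rho'<\rho$ and let $\rho'$ increase to $\rho$. When $\rho=0$, use $d=0$. ∎
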